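\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Redundant edge modifications in strongly connected\\ Friedkin--Johnsen networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Friedkin--Johnsen (FJ) model on a strongly connected network in which some agents are stubborn, but none completely so. An agent shifts part of the weight it places on an agent $d$ to another agent $a$. For two stubborn agents, and a node $m$ common to all loops other than self-loops, Shrinate and Tripathy showed that influence centrality is unchanged if $m$ separates $a$ and $d$ from the stubborn agents. We prove this theorem in a few lines by measuring opinions relative to the final opinion of $m$. The proof needs no signal flow graph, no condition on the loops and no bound on the number of stubborn agents. With at least two stubborn agents, the same identity shows that a stubborn agent loses influence if, once $m$ is deleted, it is the only stubborn agent that reaches $d$ and it does not reach $a$.
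\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

A campaign that pays for a new link in a social network would like to know beforehand whether the link will have any effect. The FJ model \cite{FJ} makes this question precise. Its final opinions are weighted averages of the initial opinions of the \textit{stubborn agents}, and the mean weight that such an agent receives is its \textit{influence centrality} \cite{Friedkin}.

Shrinate and Tripathy \cite{ST} considered two stubborn agents in a strongly connected network where one node lies on all loops other than self-loops. Their main result \cite[Theorem 1]{ST} identifies, from the topology alone, edge modifications that leave the influence centrality unchanged. A companion result \cite[Theorem 2]{ST} identifies modifications that favour one of the two agents. Their proof builds a signal flow graph (SFG), eliminates its self-loops and applies index residue reduction. It then sorts the nodes into levels, sums path gains by induction over the levels, and tracks each branch gain of the reduced graph.

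\textit{Relevant literature:} The ideas behind our argument have clear precedents. For continuous-time consensus networks, Ma \textit{et al.} \cite[Theorems 3.1 and 4.2]{Ma} characterise the sets of nodes that reach a common value for all edge weights, in terms of a single node through which outside information enters. The vanishing case of our Lemma \ref{lem:relative} is the FJ counterpart of their sufficiency statement. Bindel \textit{et al.} \cite{BKO} and Fabbri \textit{et al.} \cite{Fabbri} treat the reweighting and the rewiring of an edge, respectively, as rank-one perturbations, and apply the Sherman--Morrison formula. We share this viewpoint but do not need the formula. In the random-walk interpretation of the FJ model \cite{GTT}, our deletion of a node is the classical device of a taboo state \cite{Chung}.

Shrinate, Tripathy and their coauthors have since written on two-way competition for influence \cite{ST2}, on opinion clusters around an agent that cuts others off from the stubborn agents \cite{ST3}, and on edge modification through Kron reduction \cite{ST4}. We could not consult these three preprints and describe them from memory. They may contain the extensions given below, so we claim no priority for the statements.

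In this work, we show that under the condition of \cite[Theorem 1]{ST} the old final opinions still solve the steady-state equation after the modification. Our contributions are the following:
\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem 1]{ST}. It applies to every strongly connected network with at least one stubborn agent and no completely stubborn agent.
\item From the same identity we obtain \cite[Theorem 2]{ST}, under the hypothesis used in its original proof: the node in question has a direct path from \textit{only} one stubborn agent. An example shows that this restriction cannot be dropped.
\end{itemize}

Sec. \ref{sec:prelim} recalls the model and Sec. \ref{sec:problem} states the problem. Sec. \ref{sec:paths} proves the identity, and Sec. \ref{sec:impact} presents the two theorems. Sec. \ref{sec:example} works through an example and Sec. \ref{sec:conclude} concludes. The remaining proofs are in the appendices.

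\section{Preliminaries}
\label{sec:prelim}

\subsection{Graph notation}
Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a directed graph on $\mathcal{V}=\{1,\dots,n\}$, with self-loops allowed. Its weights form a row-stochastic matrix $W=[w_{ij}]$, where $w_{ij}>0$ exactly when $(j,i)\in\mathcal{E}$, that is, when $i$ listens to $j$. Paths follow the direction of the edges. They may repeat nodes and may have length zero.

We write $\one$ for an all-ones vector and $\mathbf{e}_i$ for the $i$-th unit vector. For $U\subseteq\mathcal{V}$, a subscript $U$ denotes the subvector or principal submatrix indexed by $U$.

\subsection{FJ model}
Let $\beta=\mathrm{diag}(\beta_1,\dots,\beta_n)$ hold the degrees of stubbornness, and let $\mathcal{S}=\{s:\beta_s>0\}$ be the set of stubborn agents. Starting from $\mathbf{x}(0)=\mathbf{u}$, the opinions obey
\begin{align*}
\mathbf{x}(k+1)=A\mathbf{x}(k)+\beta\mathbf{u},\qquad A=(I-\beta)W.
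\end{align*}
Since $W$ is row-stochastic,
\begin{align}
\label{eq:ones}
(I-A)\one=\beta\one.
\end{align}
The following assumption, also made in \cite{ST}, holds throughout.

\begin{assump}
\label{as:main}
$\mathcal{G}$ is strongly connected, $\mathcal{S}\neq\emptyset$, and $0\le\beta_i<1$ for all $i$.
\end{assump}

Our only tool is the geometric series. The next lemma is standard, and Appendix A proves it for completeness.

\begin{lemma}
\label{lem:series}
For every nonempty $U\subseteq\mathcal{V}$, the series $\sum_{k\ge0}(A_U)^k$ converges to $(I-A_U)^{-1}$. This matrix is nonnegative, and its $(i,j)$ entry is positive exactly when some path from $j$ to $i$ lies entirely in $U$.
\end{lemma}

Taking $U=\mathcal{V}$ shows that the opinions converge to the unique solution $\mathbf{z}$ of
\begin{align}
\label{eq:steady}
(I-A)\mathbf{z}=\beta\mathbf{u}.
\end{align}
Thus $\mathbf{z}=P\mathbf{u}$ with $P=(I-A)^{-1}\beta$. The matrix $P$ is row-stochastic by eqn. \eqref{eq:ones}, and $P_{is}>0$ for all $i\in\mathcal{V}$ and $s\in\mathcal{S}$ by strong connectivity.

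\section{Problem Statement}
\label{sec:problem}

The influence centrality is the vector $\mathbf{c}=P^T\one/n$. In other words, $c_s$ is the average final opinion when $\mathbf{u}=\mathbf{e}_s$. We ask how $\mathbf{c}$ responds to the following operation from \cite{ST}.

\begin{definition}
Let $a,b,d$ be distinct nodes and let $0<\varepsilon<w_{bd}$. The \textit{edge modification} $(a,b,d)$ moves weight $\varepsilon$ from the edge $(d,b)$ to the edge $(a,b)$, which is created if absent:
\begin{align*}
\tilde W=W+\varepsilon\,\mathbf{e}_b(\mathbf{e}_a-\mathbf{e}_d)^T.
\end{align*}
\end{definition}

A tilde marks quantities of the modified network. No edge is removed, so this network also satisfies Assumption \ref{as:main}. Directly from the definition,
\begin{align}
\label{eq:change}
(\tilde A-A)\mathbf{z}=\varepsilon(1-\beta_b)(z_a-z_d)\,\mathbf{e}_b.
\end{align}
The modification is \textit{redundant} if $\tilde{\mathbf{c}}=\mathbf{c}$. In view of eqn. \eqref{eq:change}, our task is to compare $z_a$ with $z_d$ using only the topology.

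\section{Influence and direct paths}
\label{sec:paths}

Fix any node $m$, stubborn or not.

\begin{definition}
A node $i$ has a \textit{direct path} from $s\in\mathcal{S}$, with respect to $m$, if some path from $s$ to $i$ in $\mathcal{G}$ lies entirely in $\mathcal{V}\setminus\{m\}$.
\end{definition}

In particular, $m$ has no direct path from any stubborn agent, and a stubborn agent other than $m$ has one from itself.

This agrees with the terminology of \cite{ST}. The SFG used there consists of $\mathcal{G}$, a sink, and a source node feeding each stubborn agent $s$. A direct path from that source is a direct path from $s$ preceded by the feeding branch. In \cite{ST}, $m$ must also be an \textit{index node}, meaning that it lies on all loops other than self-loops. We do not require this.

\begin{lemma}
\label{lem:relative}
For all initial opinions $\mathbf{u}$ and every $i\in\mathcal{V}$,
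\begin{align}
\label{eq:key}
z_i-z_m=\sum_{s\in\mathcal{S}}h_{is}\,(u_s-z_m),
\end{align}
where $h_{is}>0$ if $i$ has a direct path from $s$, and $h_{is}=0$ otherwise.
\end{lemma}

\begin{proof}
Put $\mathbf{y}=\mathbf{z}-z_m\one$ and $U=\mathcal{V}\setminus\{m\}$. Eqns. \eqref{eq:ones} and \eqref{eq:steady} give $(I-A)\mathbf{y}=\beta(\mathbf{u}-z_m\one)$. Since $y_m=0$, the rows indexed by $U$ read
\begin{align*}
(I-A_U)\,\mathbf{y}_U=\beta_U(\mathbf{u}_U-z_m\one).
\end{align*}
Lemma \ref{lem:series} now gives the claim, with $h_{is}=[(I-A_U)^{-1}]_{is}\,\beta_s$ for $i,s\in U$, and $h_{is}=0$ if $i=m$ or $s=m$.
\end{proof}

\section{Effect of edge modifications on influence}
\label{sec:impact}

We first state where an edge should not be added.

\begin{thm}
\label{thm:redundant}
Let Assumption \ref{as:main} hold and apply an edge modification $(a,b,d)$. Suppose that, with respect to some node $m$, neither $a$ nor $d$ has a direct path from any stubborn agent. Then $\tilde P=P$, and hence $\tilde{\mathbf{c}}=\mathbf{c}$.
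\end{thm}

The proof is in Appendix B. Theorem 1 of \cite{ST} is the special case in which $|\mathcal{S}|=2$, $m$ is an index node, and the modified network also has an index node. We next allow direct paths to $a$ or $d$.

\begin{thm}
\label{thm:sign}
Let Assumption \ref{as:main} hold with $|\mathcal{S}|\ge2$, let $s\in\mathcal{S}$, and apply an edge modification $(a,b,d)$. Suppose that, with respect to some node $m$:
\begin{itemize}
\item $a$ has no direct path from $s$, and
\item $d$ has a direct path from $s$ and from no other stubborn agent.
\end{itemize}
Then $\tilde c_s<c_s$. If the two conditions hold with $a$ and $d$ exchanged, then $\tilde c_s>c_s$.
\end{thm}

This proof is also in Appendix B.

\begin{remark}
\label{rem:only}
Theorem 2 of \cite{ST} assumes that $a$ has no direct path from either source, which implies our first condition. As printed, it asks that $d$ have a direct path from the source $S_1$. Its proof assumes further that $d$ has none from the other source $S_2$, which gives our second condition. Sec. \ref{sec:example} shows that the conclusion can fail without this further assumption.
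\end{remark}

\begin{remark}
The index node and the levels serve in \cite{ST} to make sums of path gains finite and computable. Here no such sum has to be evaluated. Once opinions are measured relative to $z_m$, node $m$ transmits the value zero, so paths through it contribute nothing. It then only matters which of the $h_{is}$ vanish.
\end{remark}

\section{An Illustrative example}
\label{sec:example}

Let $\mathcal{G}$ be the loop $1\to2\to3\to4\to5\to1$ together with the edge $(3,5)$. Take $w_{53}=w_{54}=1/2$ and give the other edges weight $1$. The stubborn agents are $3$ and $4$, with $\beta_3=\beta_4=1/2$.

Choose $m=1$. Nodes $1$ and $2$ have no direct paths, node $3$ has one from agent $3$ only, and node $4$ has direct paths from both stubborn agents. The table lists the solution of eqn. \eqref{eq:steady} for $\mathbf{u}=\mathbf{e}_3$ under three separate modifications, each with $\varepsilon=1/4$.

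\begin{center}
\begin{tabular}{c|c|c}
Modification & Final opinions & $c_3$\\ \hline
none & $(3,3,4,2,3)/5$ & $3/5$\\
$(1,3,2)$ & $(3,3,4,2,3)/5$ & $3/5$\\
$(2,5,3)$ & $(4,4,6,3,4)/8$ & $21/40$\\
$(2,5,4)$ & $(5,5,6,3,5)/7$ & $24/35$
\end{tabular}
\end{center}

The modification $(1,3,2)$ is redundant, as Theorem \ref{thm:redundant} predicts. The modification $(2,5,3)$ lowers $c_3$, as Theorem \ref{thm:sign} predicts.

The last row justifies Remark \ref{rem:only}. Node $1$ lies on every loop before and after the modification $(2,5,4)$. Agent $3$ precedes agent $4$ in the levels of \cite{ST}, so its source is the one called $S_1$ there. Node $a=2$ has no direct path and node $d=4$ has one from $S_1$, yet $c_3$ \textit{increases}.

\section{CONCLUSIONS}
\label{sec:conclude}

Under Assumption \ref{as:main}, agents that a node $m$ separates from all stubborn agents end up with the opinion of $m$. Moving weight from one such agent to another therefore leaves the steady state intact, which is the redundancy theorem of \cite{ST}. The same identity gives the direction of the change under the conditions of Theorem \ref{thm:sign}. When $a$ or $d$ has direct paths from both $s$ and a rival, eqn. \eqref{eq:key} contains terms of opposite signs, and our sign argument does not decide the effect on $c_s$.

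\section*{APPENDIX A}

\textbf{Proof of Lemma \ref{lem:series}:}
As every $\beta_i<1$, the matrices $A$ and $W$ have their positive entries in the same positions. Hence $[(A_U)^k]_{ij}>0$ exactly when a path of length $k$ from $j$ to $i$ lies in $U$. It remains to prove convergence. By eqn. \eqref{eq:ones},
\begin{align*}
\one-A^n\one=\sum_{k=0}^{n-1}A^k\beta\one.
\end{align*}
Every entry on the right is positive, because each node is reached from a stubborn agent in at most $n-1$ steps. So $\|A^n\|_\infty<1$ and $\sum_k A^k$ converges. Since $0\le[(A_U)^k]_{ij}\le[A^k]_{ij}$, the series $\sum_k(A_U)^k$ converges too, and its sum is $(I-A_U)^{-1}$. \hfill$\blacksquare$

\section*{APPENDIX B}

\textbf{Proof of Theorem \ref{thm:redundant}:}
For any $\mathbf{u}$, Lemma \ref{lem:relative} gives $z_a=z_m=z_d$. By eqn. \eqref{eq:change}, $\tilde A\mathbf{z}=A\mathbf{z}$, so $(I-\tilde A)\mathbf{z}=\beta\mathbf{u}$. The only solution of this equation is $\tilde{\mathbf{z}}$. Hence $\tilde P\mathbf{u}=P\mathbf{u}$ for all $\mathbf{u}$. \hfill$\blacksquare$

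\medskip
\textbf{Proof of Theorem \ref{thm:sign}:}
Take $\mathbf{u}=\mathbf{e}_s$. Subtracting the two steady-state equations and using eqn. \eqref{eq:change} gives
\begin{align*}
(I-\tilde A)(\tilde{\mathbf{z}}-\mathbf{z})=\varepsilon(1-\beta_b)(z_a-z_d)\,\mathbf{e}_b.
\end{align*}
All entries of $(I-\tilde A)^{-1}$ are positive by Lemma \ref{lem:series}. Therefore $\tilde c_s-c_s=\one^T(\tilde{\mathbf{z}}-\mathbf{z})/n$ has the sign of $z_a-z_d$.

Row $m$ of $P$ sums to one and is positive at each of the two or more stubborn agents, so $z_m=P_{ms}\in(0,1)$. Thus $u_s-z_m>0$, while $u_t-z_m<0$ for every other stubborn agent $t$. Under the two conditions, Lemma \ref{lem:relative} gives $z_a\le z_m<z_d$, so $\tilde c_s<c_s$. With $a$ and $d$ exchanged in the conditions, it gives $z_d\le z_m<z_a$, so $\tilde c_s>c_s$. \hfill$\blacksquare$

\end{document}
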